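# Polynomial-time black-box search for sharp global optima of Lipschitz landscapes with bounded tensor-train rank

Claude

*Autonomous unpublished manuscript*

**Low-rank structure has been proposed as a basis for global guarantees in evolutionary computation. However, the proposed method needs exponentially many evaluations in the dimension, and a needle in a haystack already has rank one. Here we prove that low rank limits the depth of a hidden optimum. Consider a function of $d$ variables with $N$ values each, of tensor-train rank at most $r$ in a known variable order, that changes by at most $L$ when one variable is changed. Its values within Hamming distance $O(r/\varepsilon)$ of any one point determine it everywhere to within $\varepsilon Ld$, and a deterministic population-based algorithm comes within $\varepsilon Ld$ of its minimum in time $(Nd)^{O(r/\varepsilon)}$. If the function also exceeds its minimum by at least $L/\kappa$ times the distance to the minimizers, the algorithm finds an exact global minimizer in time $(Nd)^{O(r\kappa)}$, however many local optima there are. This exponent is optimal up to a constant factor for $r\ge3$, $\kappa\ge17$ and large $d$. Both guarantees tolerate inverse-polynomially small errors, and neither assumes incoherence, analyticity or a good starting point.**

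No search heuristic is efficient on all problems [1], so a global guarantee must rest on some structure. Li et al. [2] proposed low rank for this role. Their method, EVOLER, reconstructs a discretized objective from structured samples and then evolves a population near the minimum of the reconstruction. With $d$ variables, $N$ grid values and rank $r$, its reported sampling cost is $O(dr^{d-1}N)$. The hierarchical variant that they suggest is still exponential in $\sqrt d$. This leaves open whether low rank can support a global guarantee at polynomial cost.

There are two obstacles. First, samples may miss the optimum. A function supported on one point has rank one, and even smooth rank-one functions can suffer from the curse of dimensionality [3–5]. Second, finding the smallest entry of a known tensor is NP-hard already at rank two [6].

Existing methods do not remove both obstacles. TTOpt and PROTES [7,8] optimize black boxes through tensor trains without a polynomial-time global guarantee. Error bounds for cross interpolation [9–11] presuppose good pivots. Query-learning algorithms [12,13] need a supply of counterexamples or control only an average error, which by itself says nothing about the optimum. Other methods start from a known decomposition [14,15]. The closest worst-case result is that of Krieg and Rudolf [5], who classify the tractability of uniform recovery for smooth functions of rank one.

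In this article we overcome both obstacles for Lipschitz functions of any fixed tensor-train rank. The main tool is an inequality that carries smallness from a neighbourhood of one point to the whole grid (Theorem 1). It yields an algorithm that competes with every point of the grid in a single generation (Theorem 2). This gives an additive approximation scheme and, under linear growth, the exact optimum (Theorem 3). With exact evaluations and no Lipschitz bound, a randomized variant competes with every wide basin (Theorem 4). Lower bounds show where these guarantees cannot be improved (Theorem 5). To our knowledge, these are the first polynomial-time black-box global guarantees for the class of all Lipschitz functions of fixed tensor-train rank.

## Evolutionary computation on low-rank landscapes

We minimize $f$ on $X=X_1\times\dots\times X_d$, where $|X_k|\le N$ and $N,d\ge2$. Write $f^*$ for the minimum, $X^*$ for the set of minimizers, $\Delta=\max f-f^*$ for the range, $H$ for Hamming distance and $\|\cdot\|$ for the maximum norm.

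Fixing a prefix $u\in X_1\times\dots\times X_k$ leaves a function $f_u=f(u,\cdot)$ of the suffix. Let $V_k$ be the span of these functions. The **rank** of $f$ is $\max_k\dim V_k$. This is the tensor-train rank [16], and for $d=2$ it is the matrix rank.

The sphere, Rastrigin and Schwefel functions have rank at most 2 in every dimension. The Griewank and Rosenbrock functions have rank at most 3, as does a dispatch cost with a quadratic penalty on the total load. An entry of a product of $r\times r$ transfer matrices, one for each variable, has rank at most $r$.

Let $c_k(a,b)$ be the largest absolute change in $f$ caused by replacing $a$ with $b$ in coordinate $k$, and put

$$C(z,y)=\sum_{k=1}^d c_k(z_k,y_k).$$

We call $f$ **$L$-Lipschitz** if all $c_k(a,b)\le L$. In that case $C(z,y)\le L\,H(z,y)$ and $\Delta\le Ld$.

Algorithms are given the variable order and the parameters in each statement, and access $f$ only through evaluations. **Noise $\eta$** means that every answer may be wrong by up to $\eta$, adversarially. This also covers objectives that are uniformly within $\eta$ of $f$. Time counts evaluations and operations on real numbers.

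### Seeing the landscape from one neighbourhood

Every function satisfies $|f(y)-f(z)|\le C(z,y)$. For a low-rank function that is small near $z$, this bound improves.

**Theorem 1.** *Let $f$ have rank at most $r$, let $t\ge1$ be an integer and let $\Lambda\ge2$. If $|f(x)|\le\eta$ whenever $H(x,z)<t$, then every $y\in X$ satisfies*

$$|f(y)|\le\frac{3r}{t}\,C(z,y)+\frac{4rd}{\Lambda}\,\|f\|+\Lambda^{t-1}\eta. \tag{1}$$

Take $\eta=0$, let $\Lambda\to\infty$ and apply (1) to a difference. Two $L$-Lipschitz functions of rank at most $r$ that agree at distances below $t$ from $z$ then differ by at most $12rLd/t$ everywhere. The radius needed for accuracy $\varepsilon Ld$ is thus independent of $d$ and $N$.

The proof measures, at $t$ different scales, how well a function in $V_k$ can hide from the neighbourhood of $z$. Since $\dim V_k\le r$, at most $3r$ scales are critical at each coordinate. Only a critical coordinate costs $c_k$, and averaging over the scales gives the factor $3r/t$.

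This averaging is modelled on the length–width inequality of Moore and Shannon for contact networks [17], and the scales are defined through Peetre's $K$-functional [18]. Related local-to-global results concern Boolean branching programs of bounded width [19], algebraic branching programs with invertible factors [20] and polynomials of bounded degree [21].

### Evolving a population

One generation starts from a parent $z$, with an integer $t\ge1$ and a number $\Lambda\ge\max(r,2)$ as parameters. The population $P_0$ consists of the empty prefix. For $k=1,\dots,d$ we take three steps.

1. **Variation.** Form the candidates $P_{k-1}\times X_k$.
2. **Crossover.** The *mates* are the suffixes $x$ with $H(x,z_{>k})<t$. Evaluate the matrix with entries $f(u,x)-f(z_{\le k},x)$, with one row for each candidate $u$ and one column for each mate $x$.
3. **Niching.** Approximate each row by a combination of at most $r$ pivot rows (Lemma 3 in Methods). Tile the coefficient space by cubes of side $1/\Lambda$. Let $P_k$ contain one candidate from each occupied cube.

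The offspring $\hat x$ is the member of $P_d$ with the least observed value. Similar steps occur in cooperative coevolution [22], grid archives [23] and trimmed dynamic programming [24]. The new point is that agreement on nearby mates suffices, although two candidates in one niche may behave very differently on distant suffixes.

**Theorem 2.** *Let $f$ have rank at most $r$ and be evaluated with noise $\eta$. One generation uses at most $2(4\Lambda)^r(Nd)^t$ evaluations. Its time is larger by at most a factor polynomial in $r$, $d$ and $\log(N\Lambda)$. For every $y\in X$,*

$$f(\hat x)\le f(y)+\frac{6r}{t}\,C(z,y)+\frac{6rd}{\Lambda}\,\Delta+6d\,16^r\Lambda^{t-1}\eta. \tag{2}$$

## Results

### Finding the global optimum

Following the standard notion of a weak sharp minimum [25], call $f$ **$\sigma$-sharp** if $f(x)-f^*\ge\sigma H(x,X^*)$ for all $x$. We take $0<\sigma\le L$ and write $\kappa=L/\sigma$.

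Sharpness permits many local optima. For example, split $d$ bits into pairs and charge $1,2,2,0$ for $00,01,10,11$. The total has rank at most 3, $\kappa=4$ and $2^{d/2}$ strict local minima.

**Theorem 3.** *There is an absolute constant $A$ such that deterministic algorithms achieve the following for every $f$ of rank at most $r$.*

**(a)** *If $f$ is $L$-Lipschitz and $0<\varepsilon\le1$, a point with $f(\hat x)\le f^*+\varepsilon Ld$ is found in time $(Nd)^{O(r/\varepsilon)}$. Noise $Ld^{-Ar/\varepsilon}$ is tolerated.*

**(b)** *If $f$ is $L$-Lipschitz and $\sigma$-sharp, an exact global minimizer is found in time $(Nd)^{O(r\kappa)}$. Noise $\sigma d^{-Ar\kappa}$ is tolerated.*

**(c)** *Let the domain be $[0,1]^d$, with rank defined by the same spans and with exact evaluations. Suppose that $|f(x)-f(y)|\le L\|x-y\|_1$ and $f(x)-f^*\ge\sigma\operatorname{dist}_{\ell_1}(x,X^*)$. For $0<\gamma\le1$, a point with $f(\hat x)\le f^*+\gamma Ld$ is found in time $(\kappa d)^{O(r\kappa)}\log(2/\gamma)$.*

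### Wide basins without a Lipschitz bound

For fixed $\varepsilon<1/2$, a Hamming ball of radius $\varepsilon d$ occupies an exponentially small part of $\{0,\dots,N-1\}^d$. Low rank alone nevertheless suffices to compete with every such ball.

**Theorem 4.** *Let $f$ have rank at most $r$ and be evaluated exactly, and let $\varepsilon,\gamma,\delta\in(0,1]$. A randomized algorithm uses $N^{O(r/\varepsilon)}d^2\log(2/\delta)$ evaluations and, with probability at least $1-\delta$, returns a point with*

$$f(\hat x)\le\min_{y\in X}\ \max_{H(x,y)\le\varepsilon d}f(x)+\gamma\Delta .$$

*Its time exceeds this evaluation bound by at most a factor $(rd/\gamma)^{O(r)}$.*

For $L$-Lipschitz $f$ and $\gamma=\varepsilon$, the error is at most $2\varepsilon Ld$. With exact evaluations and fixed $N$, $r$, $\varepsilon$ and $\delta$, this accuracy therefore needs only $O(d^2)$ evaluations.

### Limits of the guarantee

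**Theorem 5.** *Consider a randomized algorithm on $\{0,\dots,N-1\}^d$ that makes at most $T$ evaluations and succeeds with probability at least $1/2$ on every function in the stated class. Evaluations are exact except in (c).*

**(a) Exact optimum.** *Let $r\ge3$, $\kappa\ge17$, $\ell=\lfloor(r-2)(\kappa-1)/2\rfloor$ and $d\ge\ell^2$. Finding a minimizer of $\kappa$-Lipschitz, 1-sharp functions of rank at most $r$ requires $T+1\ge\frac12(Nd)^{\ell/12}$.*

**(b) Approximate optimum.** *Let $r\ge3$, $0<\varepsilon\le1/32$ and $\ell=\lfloor(r-2)/(4\varepsilon)\rfloor\le d$. Error $\varepsilon d$ on 1-Lipschitz functions of rank at most $r$ requires $T+1\ge\frac14N^{\ell/4}$.*

**(c) Noise.** *Fix $N=2$, $r\ge4$ and $0<\varepsilon\le1/28$, and put $q=\lfloor r/4\rfloor$ and $m=\lfloor1/(28\varepsilon)\rfloor$. For large $d$ divisible by $m$, there is a noise level $O(d^{1-qm/2})$ at which error $\varepsilon d$ on 1-Lipschitz functions of rank at most $r$ requires $T\ge e^{\Omega(\sqrt d)}$.*

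**(d) Hierarchical rank.** *Let $N=2$. For infinitely many $d$ there is a binary tree, with the variables as leaves, that has the following property. On 1-Lipschitz functions whose matrix rank is at most 3 across every cut between a subtree and its complement, error $d/36$ requires $T\ge\exp(d^{\Omega(1/\log\log d)})$.*

In the range of (a), the black-box complexity of exact global optimization is therefore

$$(Nd)^{\Theta(r\kappa)}.$$

Part (b) matches the exponent in Theorem 4 up to a constant. Part (c) shows that, for large $r/\varepsilon$, the noise tolerance in Theorem 3(a) has the right form. Part (d) shows that tensor trains cannot be replaced by general tree formats.

Nor can they be replaced by small ranks of the single-variable unfoldings, which underlie the tensor reconstruction in ref. [2]. For $d\ge8$, the cone $-(\lfloor d/8\rfloor-H(x,a))_+$ with unknown centre $a$ has all these ranks at most 2. It is 1-Lipschitz and $\frac1{16}$-sharp. Yet inequality (5) below shows that locating $a$ requires $T+1\ge\frac12N^{d/4}$.

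## Discussion

Low rank alone admits needles, and Lipschitz continuity with sharpness admits hidden cones. Together, for fixed $r$ and $\kappa$, these assumptions make exact global optimization a polynomial-time problem. Its exponent is governed by the product $r\kappa$, and the number of local optima plays no role.

The results have limitations. The constants are not optimized, and we report no experiments. The guarantees are conditional on their hypotheses, which the algorithms do not verify. The variable order must be known, although a sum of $r$ products of univariate functions has rank at most $r$ in every order. Rotating the coordinates can destroy low rank. Finally, approximate low rank must be very accurate, and Theorem 5(c) shows that relaxing this substantially requires further assumptions.

## Methods

### Counting critical scales

We use John's theorem [26]: for every norm $\nu$ on a real space of dimension at most $r$, there is a Euclidean norm $\nu'$ with $\nu\le\nu'\le\sqrt r\,\nu$.

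**Lemma 1.** *Let $V$ have dimension at most $r$ and carry two norms $\|\cdot\|$ and $|\cdot|_*$. For $\Lambda\ge2$ and $s\in\mathbb Z$, put*

$$K_s(v)=\min_{w\in V}\big(\|v-w\|+\Lambda^s|w|_*\big).$$

*There is a set of at most $3r$ integers, called critical, such that every other $s$ satisfies*

$$K_{s+1}(v)\le K_s(v)+3r\|v\|/\Lambda\qquad\text{for all }v\in V.$$

*Proof.* Let $\nu$ and $\nu_*$ be the Euclidean norms given by John's theorem for $\|\cdot\|$ and $|\cdot|_*$. Choose coordinates in which $\nu(v)^2=\sum v_i^2$ and $\nu_*(v)^2=\sum\omega_i^2v_i^2$, with $\omega_i>0$. Call $s$ critical if some $\omega_i$ lies in $(\Lambda^{-s-2},\Lambda^{-s+1}]$. Each $\omega_i$ accounts for three integers.

Let $s$ be non-critical and let $w$ attain $K_s(v)$. Comparison with $w=0$ gives $\Lambda^s|w|_*\le\|v\|$ and $\|w\|\le2\|v\|$. Write $w=w'+w''$, where $w'$ has the coordinates with $\omega_i>\Lambda^{-s+1}$ and $w''$ those with $\omega_i\le\Lambda^{-s-2}$. Then

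$$\|w'\|\le\Lambda^{s-1}\nu_*(w)\le\frac{\sqrt r\,\|v\|}{\Lambda},\qquad
\Lambda^{s+1}|w''|_*\le\frac{\nu(w)}{\Lambda}\le\frac{2\sqrt r\,\|v\|}{\Lambda}.$$

The claim follows from $K_{s+1}(v)\le\|v-w\|+\|w'\|+\Lambda^{s+1}|w''|_*$. ∎

### Propagating smallness along the variables

Fix $z$. Equip $V_k$ with the maximum norm and with

$$|v|_*=\max_x\Lambda^{-H(x,z_{>k})}|v(x)|.$$

Write $K_{k,s}$ for the functional of Lemma 1 on $V_k$. It satisfies the triangle inequality, is nondecreasing in $s$ and is at most $\|\cdot\|$. Elements of $V_d$ are numbers, and $K_{d,s}(v)=|v|$ for $s\ge0$.

For $v\in V_{k-1}$ and $a\in X_k$, let $v|_a\in V_k$ be the restriction to $x_k=a$. Restriction does not increase the maximum norm. It increases $|\cdot|_*$ by at most a factor $\Lambda$, and does not increase it if $a=z_k$. Restricting an optimal $w$ therefore gives

$$K_{k,s}(v|_{z_k})\le K_{k-1,s}(v),\qquad K_{k,s}(v|_a)\le K_{k-1,s+1}(v). \tag{3}$$

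Moreover, if $w\in V_k$ satisfies $|w(x)|\le\theta$ whenever $H(x,z_{>k})<t$, then

$$K_{k,t-1}(w)\le\Lambda^{t-1}|w|_*\le\Lambda^{t-1}\theta+\|w\|/\Lambda. \tag{4}$$

**Lemma 2.** *Let $f$ have rank at most $r$, let $y\in X$, and let $v_k\in V_k$ satisfy $\|v_k\|\le B$ for $0\le k\le d$. Put*

$$e_k=v_k-v_{k-1}|_{y_k},\qquad\beta_k=\big\|v_{k-1}|_{y_k}-v_{k-1}|_{z_k}\big\|.$$

*Then*

$$|v_d|\le K_{0,t-1}(v_0)+\sum_{k=1}^dK_{k,t-1}(e_k)+\frac{3r}{t}\sum_{k=1}^d\beta_k+\frac{3rdB}{\Lambda}.$$

*Proof.* Fix $s\in\{0,\dots,t-1\}$. If $s$ is not critical for $V_{k-1}$, the second inequality of (3) and Lemma 1 give

$$K_{k,s}(v_{k-1}|_{y_k})\le K_{k-1,s}(v_{k-1})+3rB/\Lambda .$$

If $s$ is critical, the first inequality of (3) gives

$$K_{k,s}(v_{k-1}|_{y_k})\le K_{k,s}(v_{k-1}|_{z_k})+\beta_k\le K_{k-1,s}(v_{k-1})+\beta_k .$$

Passing to $v_k$ adds at most $K_{k,t-1}(e_k)$. Summing over $k$,

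$$|v_d|\le K_{0,t-1}(v_0)+\sum_kK_{k,t-1}(e_k)+\frac{3rdB}{\Lambda}+\sum_{k:\ s\text{ critical for }V_{k-1}}\beta_k .$$

Now average over the $t$ values of $s$. Each $k$ appears in the last sum for at most $3r$ of them. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $v_k=f_{y_{\le k}}$. Here $e_k=0$, $\beta_k\le c_k(z_k,y_k)$ and $B=\|f\|$. Bound $K_{0,t-1}(f)$ by (4). ∎

### Forming niches

**Lemma 3.** *Let $M$ be entrywise within $\theta$ of a matrix of rank at most $r$, and let $\Lambda\ge r$. With $O(r^2)$ operations per entry, one can find rows $b_1,\dots,b_n$, where $n\le r$, and a vector $\lambda(u)\in\mathbb R^n$ for each row $u$, such that*

$$\Big\|M_u-\sum_i\lambda_i(u)M_{b_i}\Big\|\le16^r\theta .$$

*The vectors $\lambda(u)$ occupy at most $(4\Lambda)^r$ cubes of a tiling of side $1/\Lambda$.*

*Proof.* Use Gaussian elimination with complete pivoting, starting from $E_0=M$. Let $\pi_j$ be an entry of $E_{j-1}$ of largest modulus, in row $b_j$. Let $\xi_j$ and $\zeta_j$ be its column and row, each divided by $\pi_j$, and set $E_j=E_{j-1}-\pi_j\xi_j\zeta_j^{\mathsf T}$. Stop after $n=r$ steps, or earlier if the residual vanishes. All entries of $\xi_j$ and $\zeta_j$ have modulus at most 1, and $|\pi_{j+1}|\le2|\pi_j|$. Eliminated rows and columns remain zero.

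If the final residual is nonzero, consider one more step. The submatrix $S$ of $M$ on the $r+1$ pivot rows and columns is $\operatorname{diag}(\pi_j)$, multiplied on each side by a unit triangular matrix with entries of modulus at most 1. The inverse of each triangular factor has $\ell_\infty$ operator norm at most $2^r$. In that norm, $S$ is within $(r+1)\theta$ of a singular matrix. Hence

$$1\le(r+1)\theta\,\|S^{-1}\|_{\infty\to\infty}\le\frac{(r+1)4^r\theta}{\min_j|\pi_j|}.$$

The largest entry of $E_r$ therefore has modulus $|\pi_{r+1}|\le2^r\min_j|\pi_j|\le16^r\theta$.

Put $\xi(u)=(\xi_1(u),\dots,\xi_n(u))$, let $\Xi$ be the unit triangular matrix with rows $\xi(b_i)$, and set $\lambda(u)=\xi(u)\Xi^{-1}$. Since $E_n$ vanishes on the pivot rows, $M_u-\sum_i\lambda_i(u)M_{b_i}$ is row $u$ of $E_n$. This proves the first claim.

Every point $\lambda$ of an occupied cube satisfies $\|\lambda\Xi\|\le1+n/\Lambda\le2$. The region $\|\lambda\Xi\|\le2$ has volume $4^n$, because $\det\Xi=1$. It contains at most $(4\Lambda)^n$ cubes. ∎

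### Analysing one generation

*Proof of Theorem 2.* For a prefix $u$ of length $k$, put $p_u=f_u-f_{z_{\le k}}$. Then $p_u\in V_k$ and $\|p_u\|\le\Delta$. The observed matrix is within $2\eta$ of the values of the $p_u$ on the mates, so Lemma 3 applies with $\theta=2\eta$. There are at most $N(4\Lambda)^r$ candidates and $(Nd)^{t-1}$ mates at each of the $d$ steps. This gives the stated cost.

Fix $y$. Let $u_0$ be empty, and let $u_k\in P_k$ be the survivor in the niche of $u_k'=(u_{k-1},y_k)$. Apply Lemma 2 to

$$v_k=f_{y_{\le k}}-f_{u_k}.$$

Here $v_0=0$, $B=\Delta$, $\beta_k\le2c_k(z_k,y_k)$ and $e_k=p_{u_k'}-p_{u_k}$.

The vector $\mu=\lambda(u_k')-\lambda(u_k)$ has entries of modulus at most $1/\Lambda$. Write $e_k=g+w$ with $g=\sum_i\mu_ip_{b_i}$. Both terms lie in $V_k$, with $\|g\|\le r\Delta/\Lambda\le\Delta$ and $\|w\|\le2\Delta$. On the mates, Lemma 3 and the noise bound give

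$$|w|\le\big(2\cdot16^r+2+r/\Lambda\big)\theta\le5\cdot16^r\eta .$$

By (4),

$$K_{k,t-1}(e_k)\le\frac{(r+2)\Delta}{\Lambda}+5\cdot16^r\Lambda^{t-1}\eta .$$

Since $r+2\le3r$, Lemma 2 yields

$$|f(y)-f(u_d)|\le\frac{6r}{t}C(z,y)+\frac{6rd}{\Lambda}\Delta+5d\,16^r\Lambda^{t-1}\eta .$$

Finally, $f(\hat x)\le f(u_d)+2\eta$, which gives (2). ∎

### Parameter settings

*Proof of Theorem 3.* **(a)** If $r/\varepsilon\ge d$, exhaustive search meets the bounds. Otherwise run one generation from any parent, with $t=\lceil18r/\varepsilon\rceil$ and $\Lambda=18rd/\varepsilon\le18d^2$. Take $y\in X^*$. For $A$ large enough, each of the three error terms in (2) is at most $\varepsilon Ld/3$.

**(b)** If $r\kappa\ge d$, search exhaustively. Otherwise take $t=\lceil24r\kappa\rceil$ and $\Lambda=48r\kappa d^2\le48d^3$. For $A$ large enough, each of the last two terms in (2) is at most $\sigma/8$. Let $y$ be a minimizer nearest to $z$. Sharpness gives $C(z,y)\le\kappa(f(z)-f^*)$, so

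$$f(\hat x)-f^*\le\tfrac14\big(f(z)-f^*\big)+\tfrac14\sigma .$$

Use each offspring as the next parent. After $j=\lceil\log_4(2\kappa d)\rceil$ generations, the error is at most $4^{-j}Ld+\sigma/3<\sigma$. By sharpness, the point lies in $X^*$.

**(c)** Suppose that $f(z)-f^*\le E$, which holds initially with $E=Ld$. Put $R=E/\sigma$ and $h=E/(8Ld)$, and use the grid

$$X_k=\{z_k+jh:\ j\in\mathbb Z,\ |j|h\le R\}\cap[0,1].$$

It has at most $16\kappa d+1$ values per coordinate. On this grid, $f$ has rank at most $r$ and range at most $2\kappa dE$.

Some minimizer lies within $\ell_1$ distance $R$ of $z$. Rounding its coordinates towards $z$ gives a grid point $y$ with $f(y)\le f^*+E/8$ and $C(z,y)\le\kappa E$. With $t=\lceil24r\kappa\rceil$ and $\Lambda=96r\kappa d^2$, inequality (2) gives

$$f(\hat x)-f^*\le E/8+E/4+E/8=E/2 .$$

If $r\ge d$, search the grid exhaustively instead. In either case, halving $E$ takes time $(\kappa d)^{O(r\kappa)}$. Repeat $\lceil\log_2(1/\gamma)\rceil$ times. ∎

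### Reaching wide basins

**Lemma 4.** *Let $t\ge1$ be an integer. If $g$ has rank at most $r$ and is nonzero on at most a fraction $N^{-t}$ of $X$, then every $y\in X$ is within Hamming distance $2rd/t$ of a zero of $g$.*

*Proof.* Let $V_k$ be the prefix spaces of $g$, and let $p(v)$ be the fraction of suffixes on which $v\ne0$. For $v\in V_{k-1}$, the number $p(v)$ is the mean of $p(v|_a)$ over $a\in X_k$. In particular, $p(v|_a)\le Np(v)$.

Here call $s$ critical for $V_k$ if $N^{-s-1}<p(v)\le N^{-s}$ for some $v\in V_k$. Suppose that $2r+1$ integers were critical. Taking every second one would give nonzero $v_1,\dots,v_{r+1}$ with $p(v_{i+1})<p(v_i)/2$. The support of each $v_i$ would exceed the union of all later supports in size, so these vectors would be independent. Thus at most $2r$ integers are critical.

Choose $s\in\{1,\dots,t\}$ that is critical for at most $2rd/t$ of the spaces $V_0,\dots,V_{d-1}$. Build $x$ from left to right while maintaining $p(g_{x_{\le k}})\le N^{-s}$. If $s$ is not critical for $V_{k-1}$, the current value is at most $N^{-s-1}$, and we may take $x_k=y_k$. Otherwise take the letter that minimizes $p$. At the end $p<1$, so $g(x)=0$. ∎

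*Proof of Theorem 4.* We learn a model by the counterexample method of Beimel et al. [12], in the following form.

*The model.* For $1\le k<d$, maintain lists $I_k$ of prefixes and $J_k$ of suffixes such that $F_k=f(I_k,J_k)$ is square and invertible. The lists start empty and can never have more than $r$ members. Let $I_0$ and $J_d$ contain only the empty word. Put $G_k(a)=f(I_{k-1},a,J_k)$ and

$$h(x)=G_1(x_1)F_1^{-1}G_2(x_2)\cdots F_{d-1}^{-1}G_d(x_d),$$

where a product through an empty list is zero. The rank of $h$ is at most $r$.

*Updating.* Suppose that $h(x)\ne f(x)$, and put $a_k=f(x_{\le k},J_k)$. Since $a_1=G_1(x_1)$ and $a_d=f(x)$, some identity $a_{k+1}=a_kF_k^{-1}G_{k+1}(x_{k+1})$ fails, say in column $j\in J_{k+1}$. Append $x_{\le k}$ to $I_k$ and $(x_{k+1},j)$ to $J_k$. The discrepancy is the Schur complement of $F_k$ in the enlarged matrix, which is therefore invertible. There can be at most $(d-1)r$ updates.

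*Optimizing the model.* For a prefix $u$ of length $k$, the function $h_u$ is a fixed linear image of the vector $\alpha(u)=G_1(u_1)F_1^{-1}\cdots G_k(u_k)$, which has at most $r$ entries. Run one generation from any $z$, using the rows $\alpha(u)-\alpha(z_{\le k})$ in step 2 and $\Lambda=4rd/\gamma$. This needs no evaluations of $f$.

Lemma 3 applies with $\theta=0$. Replacing a candidate by its survivor thus changes $h_u$ by at most $r\Delta_h/\Lambda$ in the maximum norm, where $\Delta_h$ is the range of $h$. Over $d$ steps these errors total at most $\gamma\Delta_h/4$. Hence $P_d$ contains points $x^-$ and $x^+$, its best and worst under $h$, with

$$h(x^-)\le\min h+\gamma\Delta_h/4,\qquad h(x^+)\ge\max h-\gamma\Delta_h/4 .$$

*The algorithm.* Put $t=\lceil4r/\varepsilon\rceil$. In each round, compare $h$ with $f$ at $x^-$, at $x^+$ and at $\lceil N^t\ln(dr/\delta)\rceil$ fresh uniform points. If there is a disagreement, update the model and start a new round. Otherwise return $x^-$. There are at most $dr$ rounds, each using $O(dNr^2+N^t\ln(dr/\delta))$ evaluations. This gives the stated costs.

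*Correctness.* Agreement at $x^\pm$ implies $\Delta\ge(1-\gamma/2)\Delta_h\ge\Delta_h/2$. Hence $f(x^-)\le\min h+\gamma\Delta$. By a union bound over the rounds, with probability at least $1-\delta$ the final model differs from $f$ on at most a fraction $N^{-t}$ of $X$. Apply Lemma 4 to $f-h$, which has rank at most $2r$. Every $y$ is then within distance $\varepsilon d$ of a point where $h=f$, and so $\min h\le\max_{H(x,y)\le\varepsilon d}f(x)$. ∎

### Constructing hard landscapes

We use a standard hiding argument. Suppose that the oracle agrees with a fixed reference function outside a random set, which contains each fixed point with probability at most $p$. Fix the algorithm's random choices and run it on the reference, for at most $T$ evaluations. The true run is identical unless a query meets the set. Thus the true output lies in the set with probability at most $(T+1)p$.

We also need one estimate. Suppose that $\ell$ independent trials each succeed with probability at most $1/Q$, where $Q\ge2$, and let $1\le\rho\le\ell/8$ be an integer. The entropy bound for binomial coefficients gives

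$$\Pr[\text{fewer than }\rho\text{ trials fail}]\le\binom{\ell}{\rho}Q^{-(\ell-\rho)}\le2^{0.55\ell}Q^{-7\ell/8}\le Q^{-\ell/4}. \tag{5}$$

*Proof of Theorem 5.* **(a)** Put $\rho=r-2$, so that $\ell\ge8\rho$. Take $\ell$ disjoint groups of $\lfloor d/\ell\rfloor$ coordinates. Choose $a$ uniformly with exactly one nonzero entry in each group and none elsewhere. Each group offers $Q=(N-1)\lfloor d/\ell\rfloor\ge(Nd)^{1/3}$ choices, as $d\ge\ell^2\ge64$. Define

$$f(x)=H(x,0)-(\kappa-1)\big(\rho-H(x,a)\big)_+ .$$

This function is $\kappa$-Lipschitz. Its restrictions lie in the span of $1$, $H(\cdot,0)$ and the functions $(i-H(\cdot,a_{>k}))_+$ for $1\le i\le\rho$. Its rank is therefore at most $r$.

With $D=H(x,a)$, we have

$$f(x)-f(a)=H(x,0)-\ell+(\kappa-1)\min(\rho,D).$$

For $D\le\rho$ this is at least $(\kappa-2)D\ge D$. For $D>\rho$ it is at least $D-2\ell+(\kappa-1)\rho\ge D$. So $f$ is 1-sharp, with unique minimizer $a$. It equals the reference $H(x,0)$ unless $D<\rho$. Applying (5) to agreement on each group, the hiding argument gives $(T+1)Q^{-\ell/4}\ge1/2$.

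**(b)** Again put $\rho=r-2\le\ell/8$. Take $m=\lfloor d/\ell\rfloor$ consecutive blocks $x^{(j)}$ of length $\ell$ and independent uniform words $a^{(j)}$. Define

$$f(x)=-\sum_{j=1}^m\big(\rho-H(x^{(j)},a^{(j)})\big)_+ .$$

This function is 1-Lipschitz, with minimum $-m\rho\le-2\varepsilon d$. Its restrictions lie in the span of $1$, the sum over the untouched blocks and $\rho$ functions of the current block. Its rank is therefore at most $r$.

Condition on all words except $a^{(j)}$, and use $f$ without its $j$th term as the reference. By (5), that term is nonzero at the output with probability at most $(T+1)N^{-\ell/4}$. Hence $\mathbb E[-f(\hat x)]\le m\rho(T+1)N^{-\ell/4}$. Success with probability $1/2$ forces $\mathbb E[-f(\hat x)]\ge m\rho/4$.

**(c)** For $|s|\le1$, put

$$\psi(s)=\Pr[\operatorname{Bin}(2q-1,s^2)\ge q],\qquad\varphi(s)=\frac{\int_0^s\psi}{\int_0^1\psi}.$$

We have $\psi(s)\le(4s^2)^q$. Also $\psi(s)\ge1/2$ for $s^2\ge1/2$, so $\int_0^1\psi\ge1/7$. Thus $\varphi$ is a polynomial of degree less than $4q\le r$, with $\varphi(1)=1$. On $[-1,1]$ it satisfies

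$$|\varphi|\le1,\qquad|\varphi'|\le7,\qquad|\varphi(s)|\le7|s|(4s^2)^q.$$

Write the letters as $\pm1$ and choose $a$ uniformly. Split the coordinates into $m$ consecutive blocks of length $n=d/m$. Let $s_j$ be the mean of $a_ix_i$ over block $j$, and define

$$f(x)=-\frac n{14}\prod_{j=1}^m\varphi(s_j).$$

This function is 1-Lipschitz, with minimum $-n/14\le-2\varepsilon d$. Each restriction is a polynomial of degree less than $r$ in the remaining sum of the current block, times a fixed function. So the rank is at most $r$.

For fixed $x$, Hoeffding's inequality shows that all $|s_j|\le n^{-1/4}$, except with probability $2me^{-\sqrt n/2}$. For $n\ge7^4$, this event implies

$$|f(x)|\le\eta:=n(4/\sqrt n)^{qm}=O(d^{1-qm/2}).$$

Let the oracle answer 0 whenever $|f(x)|\le\eta$. For large $n$, a successful output has $|f|\ge n/28>\eta$. The hiding argument gives $2m(T+1)e^{-\sqrt n/2}\ge1/2$.

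**(d)** Build a tree of height $h$. A node at level 0 is a block of nine bits. Its value is 1 if the block equals an independent uniform secret word, and 0 otherwise. A node at level $j\ge1$ has $m_j=(j+1)^2$ children, with values $y_i$, and takes the value

$$\frac{\sum_iy_i-1+\prod_i(1-y_i)}{m_j-1}.$$

On $[0,1]^{m_j}$, the partial derivatives of this expression lie in $[0,1/(m_j-1)]$. It equals 1 when all $y_i=1$, and it vanishes when at most one $y_i$ is nonzero. All node values therefore lie in $[0,1]$.

We have $d=9\prod_jm_j$ and $\prod_j(1-1/m_j)\ge1/2$, so one bit changes the root value by at most $18/d$. Let $f$ be $-d/18$ times the root value. It is 1-Lipschitz, with minimum $-d/18$.

The root value is affine in each node value. A group of siblings enters its parent affinely through its sum $\sum y_i$ and its product $\prod(1-y_i)$. A part of a block enters through one indicator. Every binary refinement of the tree therefore has rank at most 3 across all its subtree cuts.

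For fixed $x$, let $\delta_j$ be the probability that a node at level $j$ is nonzero. Then $\delta_0=2^{-9}$ and, by independence, $\delta_j\le m_j^2\delta_{j-1}^2$. Consequently,

$$2^{-h}\log_2\delta_h\le-9+4\sum_{j\ge1}2^{-j}\log_2(j+1)\le-1 .$$

A successful output has $f\ne0$, so the hiding argument gives $T+1\ge2^{2^h-1}$. Since $\log d=\Theta(h\log h)$, we have $2^h=d^{\Theta(1/\log\log d)}$. ∎

## References

1. Wolpert, D. H. & Macready, W. G. No free lunch theorems for optimization. *IEEE Trans. Evol. Comput.* **1**, 67–82 (1997).
2. Li, B. et al. Machine learning-enabled globally guaranteed evolutionary computation. *Nat. Mach. Intell.* https://doi.org/10.1038/s42256-023-00642-4 (2023).
3. Bachmayr, M., Dahmen, W., DeVore, R. & Grasedyck, L. Approximation of high-dimensional rank one tensors. *Constr. Approx.* **39**, 385–395 (2014).
4. Novak, E. & Rudolf, D. Tractability of the approximation of high-dimensional rank one tensors. *Constr. Approx.* **43**, 1–13 (2016).
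5. Krieg, D. & Rudolf, D. Recovery algorithms for high-dimensional rank one tensors. arXiv:1711.03986 (2017).
6. Sidiropoulos, N. D., Karakasis, P. A. & Konar, A. Minimizing low-rank models of high-order tensors: hardness, span, tight relaxation, and applications. arXiv:2210.11413 (2022).
7. Sozykin, K. et al. TTOpt: a maximum volume quantized tensor train-based optimization and its application to reinforcement learning. In *NeurIPS* (2022).
8. Batsheva, A., Chertkov, A., Ryzhakov, G. & Oseledets, I. PROTES: probabilistic optimization with tensor sampling. In *NeurIPS* (2023).
9. Oseledets, I. & Tyrtyshnikov, E. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* **432**, 70–88 (2010).
10. Savostyanov, D. V. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.* **458**, 217–244 (2014).
11. Qin, Z. et al. Error analysis of tensor-train cross approximation. In *NeurIPS* (2022).
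12. Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E. & Varricchio, S. Learning functions represented as multiplicity automata. *J. ACM* **47**, 506–530 (2000).
13. Golowich, N., Liu, A. & Shetty, A. Provably learning from modern language models via low logit rank. arXiv:2512.09892 (2025).
14. Chertkov, A., Ryzhakov, G., Novikov, G. & Oseledets, I. Optimization of functions given in the tensor train format. arXiv:2209.14808 (2022).
15. Balada Gaggioli, L., Henrion, D. & Korda, M. Composition and tensor train structure in polynomial optimization. arXiv:2604.17563 (2026).
16. Oseledets, I. V. Tensor-train decomposition. *SIAM J. Sci. Comput.* **33**, 2295–2317 (2011).
17. Moore, E. F. & Shannon, C. E. Reliable circuits using less reliable relays. *J. Franklin Inst.* **262**, 191–208 and 281–297 (1956).
18. Bergh, J. & Löfström, J. *Interpolation Spaces* (Springer, 1976).
19. Newman, I. Testing membership in languages that have small width branching programs. *SIAM J. Comput.* **31**, 1557–1570 (2002).
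20. Agrawal, M., Gurjar, R., Korwar, A. & Saxena, N. Hitting-sets for low-distance multilinear depth-3. arXiv:1312.1826 (2013).
21. Becker, L., Klein, O., Slote, J., Volberg, A. & Zhang, H. Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926 (2023).
22. Potter, M. A. & De Jong, K. A. A cooperative coevolutionary approach to function optimization. In *Parallel Problem Solving from Nature III* 249–257 (Springer, 1994).
23. Mouret, J.-B. & Clune, J. Illuminating search spaces by mapping elites. arXiv:1504.04909 (2015).
24. Woeginger, G. J. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* **12**, 57–74 (2000).
25. Burke, J. V. & Ferris, M. C. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.* **31**, 1340–1359 (1993).
26. John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204 (Interscience, 1948).
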